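# Bounded Regret in Average-Reward Reinforcement Learning with Known Optimal Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-armed bandit, knowing the optimal mean is enough to keep the expected regret bounded as the horizon grows. For Markov decision processes (MDPs) without resets, existing guarantees of this kind require a level that strictly separates the best gain from the second best. This paper shows that the optimal gain alone suffices in every communicating MDP. With $S$ states, $A$ actions, diameter $D$, bias span $H\le D$, and gain gap $\Delta$, our algorithm has expected regret $\tilde O(HSA/\Delta+D^2S^3A)$ at all horizons. It knows none of $D$, $H$, and $\Delta$. Neither the horizon nor any mixing time enters the bound, even logarithmically. A lower bound of order $DSA/\Delta$ shows that the leading term is optimal up to logarithmic factors. The main tool is a clipping lemma for average-reward MDPs, which also yields a gap-dependent bound without mixing times when the gain is unknown.

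## 1 Introduction

*Average-reward reinforcement learning* describes a learner that acts in an unknown MDP along a single trajectory. Its performance is measured by the *regret* against the optimal long-run reward per step, called the *optimal gain*. Sometimes this number is available although the way to attain it is not, for example when the performance of an optimal controller is known but its policy is hidden.

UCRL2 (Jaksch et al., 2010) is the standard algorithm for this setting. It has a worst-case regret bound of order $\sqrt T$ and a gap-dependent bound of order $\log T$. Without side information, growth in $T$ is unavoidable even with one state (Lai and Robbins, 1985). For one state, however, the regret can be kept bounded once the optimal mean is known (Bubeck et al., 2013; Garivier et al., 2019).

More recently, Hajiabolhassan and Ortner (2023) obtained constant regret in MDPs relative to a satisfaction level that some policy exceeds. To turn this into a guarantee against the optimal policy, the level must lie strictly between the best and second-best gains. Choosing such a level requires information about the gap. To our knowledge, it has remained open whether the optimal gain alone suffices, and how large the optimal constant is.

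| Result | Side information | Regret |
|---|---|---|
| Garivier et al. (2019), $S=1$ only | optimal gain | bounded |
| Hajiabolhassan and Ortner (2023) | strictly separating level | bounded |
| Theorem 3.1 * | optimal gain | $\tilde O(HSA/\Delta+D^2S^3A)$ |
| Theorem 4.1 * | optimal gain, $\Delta$, $D$ | $\Omega(DSA/\Delta)$ |
| Jaksch et al. (2010, Theorem 4) | none | $O(D^2S^2A\log T/\Delta')$ plus mixing-time terms |
| Theorem 3.3 * | $D$, $T$ | $\tilde O\big((HSA/\Delta+DS^2A)\log T\log\log T\big)$ |

*Table 1: Gap-dependent regret bounds. Starred rows are proved here. The notation $\tilde O$ hides logarithms of $D,S,A,1/\Delta$ only. The gap $\Delta'\le\Delta$ also takes transient starting states into account.*

We answer both questions. There are two technical obstacles.

First, a policy cannot be tested like an arm. Even when $D$ is small and $\Delta$ is large, a bad policy can earn the optimal gain for an arbitrarily long time before it falls into a trap. We handle this with a structural lemma: planning errors below half the gap can be discarded at a one-time cost that does not involve mixing times.

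Second, an optimistic algorithm replans infinitely often, and each change of policy may require costly travel. Our algorithm keeps its policy as long as the data allow that policy to attain the known gain. The same structural lemma shows that this rule stops switching.

The contributions are the following.

1. We give an algorithm, *lazy certification* (LC), whose expected regret is bounded by a polynomial in $S,A,D,1/\Delta$. It also attains the worst-case rate $\sqrt{HSAT}$ up to logarithms and lower-order terms.
2. We show that the minimax value of the bounded regret is $\tilde\Theta(DSA/\Delta)$ for small gaps, and that the diameter cannot be removed from the bound altogether.
3. For unknown gain, we reduce the coefficient $D^2S^2A$ in the gap-dependent bound of UCRL2 to $HSA$, up to logarithms, and remove its mixing-time terms.

## 2 Background

### 2.1 Problem Statement

The MDP has a state set $\mathcal S$ of size $S$ and $A\ge2$ actions. At step $t$ the learner is in state $s_t$ and plays $a_t$. The outcome $(r_t,s_{t+1})\in[0,1]\times\mathcal S$ is drawn from an unknown law that depends only on the pair $(s_t,a_t)$. We write $r(s,a)$ for the mean reward and $P(\cdot\mid s,a)$ for the transition law. For $v:\mathcal S\to\mathbb R$, the symbols $Pv$ and $\mathrm{Var}_P(v)$ denote the mean and variance of $v$ at the next state, and $\mathrm{sp}(v)=\max v-\min v$.

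A *policy* is a map $\pi$ from states to actions. When a policy is fixed, we read a function of pairs as a function of states by substituting $a=\pi(s)$. Inequalities between such functions hold at every state.

The *diameter* is the least $D\ge1$ such that, for each target state, some policy reaches it from every state in at most $D$ expected steps. We assume $D<\infty$, that is, the MDP is communicating. Then the optimal gain $g\in[0,1]$ does not depend on the initial state. Moreover, there is a *bias* $h$ such that

$$\delta(s,a):=g+h(s)-r(s,a)-Ph(s,a)\ge0,$$

with equality for at least one action in each state (Puterman, 1994). We fix such an $h$ with $\min h=0$ and put $H=\max\{1,\mathrm{sp}(h)\}$. Applying $h\ge Ph-1$ along the way to a maximizer of $h$ gives $H\le D$.

### 2.2 Performance Measure

The expected regret is $R_T=\mathbb E\sum_{t=1}^T(g-r_t)$. Since $g-r=\delta+Ph-h$, telescoping gives

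$$R_T\le H+\mathbb E\sum_{t=1}^T\delta(s_t,a_t).\tag{1}$$

**Definition 2.1 (Gain gap).** Consider a recurrent class of a policy, with stationary law $\mu$. Its *shortfall* is

$$\sum_s\mu(s)\big(g-r(s)\big)=\sum_s\mu(s)\delta(s)\ge0.$$

The *gain gap* $\Delta\in(0,1]$ is the smallest positive shortfall over all policies and recurrent classes. If there is none, we set $\Delta=1$.

For $S=1$ this is the usual minimal gap of a bandit. Optimal policies need not be unique, and a policy may have several recurrent classes.

**Assumption 2.1.** The learner is given a number $\rho$ with $g-\Delta/12<\rho\le g$.

The main case is $\rho=g$, which requires no information about $\Delta$. Throughout, $C$ denotes an absolute constant that may change from line to line, and $L=\log(2DSA/\Delta)$.

### 2.3 Related Work

Bubeck et al. (2013) proved bounded regret for bandits when the optimal mean and a lower bound on the gap are known. Garivier et al. (2019, Appendix C) give a refinement that needs only the optimal mean. Lattimore and Munos (2014) study bounded regret in structured bandits, and Feng et al. (2025) study satisficing in general bandit classes. These works rely on being able to sample any arm at will, which has no counterpart for policies along a single trajectory. The closest work on MDPs is that of Hajiabolhassan and Ortner (2023), discussed above.

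The worst-case rate $\sqrt{HSAT}$ was attained, up to logarithms, by Zhang and Ji (2019), and without prior knowledge by Boone and Zhang (2024). We do not claim this rate as new. Theorem 3.2 shows that it is compatible with bounded regret.

Several of our ingredients are known. Planning under a span constraint is due to Bartlett and Tewari (2009) and Fruit et al. (2018). The monotone form of our bonus is from Zhang et al. (2021). Applying Bernstein's inequality only to the optimal value function, and treating the remainder as a lower-order term, follows Azar et al. (2017). Takeno et al. (2024) let a target value determine a confidence parameter in Bayesian optimization, and bound a moment of that parameter in place of taking a union bound over time. We treat our confidence level in the same way. Theorem 4.1 adapts the hard instances of Jaksch et al. (2010).

Clipping small planning errors was introduced for episodic MDPs by Simchowitz and Jamieson (2019) and refined by Dann et al. (2021). Their arguments use the finite horizon. Our average-reward version (Lemma 3.4) and its use to stop policy switching (Lemma 3.6) are the main new steps.

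## 3 Bounded Regret for Known Optimal Gain

Each pair has a sample size $n=n(s,a)$ and estimates $\hat r,\hat P$. Initially $n=1$, $\hat r=0$, and $\hat P$ is uniform. When the number of plays of a pair reaches $2,4,8,\dots$, the pair is *refreshed*: $n$ becomes that number, and $\hat r,\hat P$ become the empirical averages.

For an integer level $k\ge1$ and numbers $\lambda,M\ge1$, define at each pair

$$\varepsilon=\frac{20\log(2SAkn)}{n},\qquad b(v)=\max\Big\{\lambda\sqrt{\varepsilon\big(1+\mathrm{Var}_{\hat P}(v)\big)},\ \lambda^2SM\varepsilon\Big\},\qquad Q_v=\hat r+\hat Pv+b(v).$$

**Definition 3.1 (Certificate).** A $(k,\lambda,M)$-certificate for $\pi$ is a function $v:\mathcal S\to[0,M]$ such that $\rho+v(s)\le Q_v(s,\pi(s))$ for all $s$.

A certificate remains valid when $k$, $\lambda$, or $M$ increases.

The subroutine $\mathrm{Certify}(k,\lambda,M)$ searches for a certificate over a given set of allowed actions. At step $t$, it starts from $v\equiv M$. While some state has $\rho+v(s)>\max_aQ_v(s,a)+1/t$, it sets $v(s)\leftarrow\max_aQ_v(s,a)-\rho$. It fails as soon as an entry becomes negative. Otherwise it returns a policy that is greedy for $Q_v$.

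**Algorithm 1: LC.** The input is $\rho$. Put $B_k=\lceil k/(SA)\rceil$ and $\lambda_1=4\cdot10^5$. For episodes $k=1,2,\dots$:

1. Run $\mathrm{Certify}(k,9,3B_k)$ with all actions allowed. If it fails, end the episode. Otherwise let $\pi$ be the returned policy.
2. Follow $\pi$ until some pair is refreshed.
3. Run $\mathrm{Certify}(k,\lambda_1,108SB_k)$ with only the actions of $\pi$ allowed. If it fails, end the episode. Otherwise return to line 2.

Thus a policy is adopted under a strict test and retained under a lenient one. Line 1 cannot fail forever, because $v=0$ is a certificate once $k$ is large enough that $\varepsilon\ge1$ at every pair.

### 3.1 Regret Analysis

We begin with the guarantee of the subroutine.

**Lemma 3.1.** $\mathrm{Certify}(k,\lambda,M)$ stops after at most $SMt+1$ updates. It succeeds whenever some allowed policy has a $(k,\lambda,M)$-certificate. Any returned policy has a $(k,2\lambda,M)$-certificate.

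For the analysis, put

$$\hat\delta=g+h-\hat r-\hat Ph,\qquad \sigma=\sqrt{1+\mathrm{Var}_P(h)},\qquad \beta_M=\sigma\sqrt\varepsilon+SM\varepsilon,$$

and let $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$. We call the estimates *$k$-accurate* if, at every pair,

$$|\hat\delta-\delta|\le\sigma\sqrt\varepsilon+H\varepsilon,\qquad \mathrm{Hel}^2(\hat P,P)\le S\varepsilon.\tag{2}$$

Accuracy is preserved when $k$ increases.

**Lemma 3.2.** There is a random integer $k^*\ge1$ such that the estimates are $k^*$-accurate at all times, and $\Pr(k^*>k)\le k^{-5}$ for all $k\ge1$.

Both lemmas are proved in Appendix D. The next lemma converts certificates into inequalities in the true MDP, and back.

**Lemma 3.3.** Let $\rho\le g$ and $M\ge H$, and let the estimates be $k$-accurate.

(i) If $\pi$ has a $(k,\lambda,M)$-certificate, then there is $u$ with $\mathrm{sp}(u)\le4M$ and

$$\delta\le3(g-\rho)+60\lambda^2\beta_M+u-Pu.$$

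(ii) If $\pi$ satisfies $\delta\le\lambda\beta_M+u-Pu$ with $\lambda\ge1$ and $\mathrm{sp}(u)\le M$, then $\pi$ has a $(k,9\lambda,3M)$-certificate.

The proof is in Appendix B.1. The term $u-Pu$ telescopes along a trajectory, but the sum of $\beta_M$ grows like $\sqrt T$. The following lemma removes the part of the error that is small relative to the gap.

**Lemma 3.4 (Clipping).** Fix a policy. Suppose that $0\le\theta<\Delta/2$, $\zeta:\mathcal S\to[0,\infty)$, and

$$\delta\le\theta+\zeta+u-Pu.$$

Then there is $W:\mathcal S\to[0,\,2S(D+\mathrm{sp}(u))]$ such that

$$\delta\le2\zeta+W-PW.$$

The proof, given in Appendix A, takes $W$ to be the value of an optimal stopping problem. If $W$ were large, its values would contain a wide gap. Following the policy above that gap, and returning quickly whenever the chain leaves, would produce a recurrent class whose shortfall lies strictly between $0$ and $\Delta$.

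Combining the last two lemmas gives the following.

**Lemma 3.5.** Let Assumption 2.1 hold, let the estimates be $k$-accurate, and let $\pi$ have a $(k,\lambda,M)$-certificate with $M\ge D$. Put $\Lambda=60\lambda^2$ and

$$\gamma=\big(6\Lambda^2H/\Delta+\Lambda SM\big)\varepsilon.$$

Call a pair *open* if $\gamma>\Delta/8$. Let $\zeta=\min\{\Lambda\beta_M,\gamma\}$ at open pairs and $\zeta=0$ elsewhere. Then $\delta\le2\zeta+W-PW$ for some $W:\mathcal S\to[0,12SM]$.

The proof is in Appendix B.2. The conclusion concerns the true MDP, and $\zeta$ vanishes at well-sampled pairs. By Lemma 3.3(ii), further data at those pairs therefore cannot make the lenient test fail. This bounds the number of episodes.

**Lemma 3.6.** Under Assumption 2.1, the total number $K$ of episodes of LC over an infinite run satisfies $K\le Ck^*SA(D+L)$.

The proof is in Appendix B.3. We can now state the main result.

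**Theorem 3.1.** Under Assumption 2.1, in every communicating MDP and from every initial state, LC satisfies

$$\sup_{T\ge1}R_T\le C\left(L^2\,\frac{HSA}{\Delta}+L^3D^2S^3A\right).$$

The expected number of policy changes is at most $CSA(D+L)$.

*Outline.* At every step the current policy has a certificate, so Lemma 3.5 applies. We keep the same $\zeta$ and $W$ until the episode ends or an open pair is refreshed. An open pair has polynomially bounded sample size, so $W$ changes only a bounded number of times. The terms $W-PW$ telescope between changes. The terms $\zeta$ are of order $(H/\Delta+SM)/n$ up to logarithms, and they are summed over logarithmically many values of $n$ per pair. Appendix B.4 gives the full proof.

The same algorithm has a guarantee that does not involve the gap.

**Theorem 3.2.** Let $\rho\le g$ and $L_T=\log(2DSAT)$. For every $T$, LC satisfies

$$R_T\le3(g-\rho)T+C\big(L_T\sqrt{HSAT}+L_T^3D^2S^3A\big).$$

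The proof is in Appendix B.5.

### 3.2 Relationship with UCRL2

When $g$ is unknown, optimism can supply the target. Suppose that the learner knows $T$ and some $B\ge D$. At the start and after every refresh, it finds the largest $\rho$ for which some policy has a $(T,9,3B)$-certificate, and follows that policy.

**Theorem 3.3.** With $\iota=\log(2SAT)$, this algorithm satisfies

$$R_T\le C\left(\frac{HSA}{\Delta}+BS^2A\right)\iota\,\log\frac{2SB\iota}{\Delta}.$$

The proof is in Appendix B.6. Compared with Theorem 4 of Jaksch et al. (2010), the coefficient of the inverse gap is smaller by a factor of at least $DS$, up to logarithms, and no mixing time appears. In exchange, the algorithm needs $B$ and $T$, and the bound has a factor $\log\log T$.

## 4 Lower Bounds for Known Optimal Gain

First, the leading term of Theorem 3.1 cannot be improved beyond logarithmic factors.

**Theorem 4.1.** Let $S\ge16$ and $A\ge4$ be even, $D\ge\max\{32,2\log_2S\}$, and $0<\Delta\le1/4$. For every algorithm, there is an MDP with $S$ states, $A$ actions, diameter at most $D$, gain gap $\Delta$, and optimal gain $1/2+\Delta$, such that

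$$\sup_TR_T\ge2^{-20}\,DSA/\Delta.$$

The algorithm may depend on all of these parameters. Since $H\le D$, Theorems 3.1 and 4.1 determine the minimax value of $\sup_TR_T$ over MDPs with diameter at most $D$ and gap at least $\Delta$. For the parameters above it is $\tilde\Theta(DSA/\Delta)$ whenever $\Delta\le1/(DS^2)$.

Second, no bound can depend on $S,A,H,\Delta$ alone.

**Theorem 4.2.** For every $D\ge8$ and every algorithm, there is an MDP with $S=A=2$, $g=1/2$, $H=1$, $\Delta\ge1/4$, and diameter $D$, such that $\sup_TR_T\ge\sqrt D/300$.

Both proofs are in Appendix C.

## 5 Conclusion

Knowing the optimal gain suffices for bounded expected regret in every communicating MDP. The bound is polynomial, involves no mixing time, and has the optimal leading term up to logarithms. One clipping lemma controls both the regret of each policy and the number of policy changes.

**Limitations and Future Works.** The additive term $D^2S^3A$ is not matched by our lower bounds. The numerical constants were chosen to simplify the proofs, and we make no claim about practical performance. The analysis tolerates a slight underestimate of $g$ but not an overestimate. Weakly communicating MDPs and function approximation remain to be treated.

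## Appendix A: Proof regarding Clipping

*Proof of Lemma 3.4.* Let $\pi$ be the policy. Put $J=2(D+\mathrm{sp}(u))$ and $c=\delta-2\zeta$. Define

$$W_0=0,\qquad W_{i+1}=\min\big\{SJ,\ \max\{0,\ c+PW_i\}\big\}.$$

This sequence increases to a fixed point $W$. If $\max W<SJ$, then $W\ge c+PW$, which is the claim. Suppose instead that $\max W=SJ$.

**A modified policy.** The set $\{0\}\cup W(\mathcal S)$ has at most $S+1$ elements, so two consecutive elements differ by at least $J$. Let $F\ne\emptyset$ be the set of states whose values lie above this gap. On $F$ we have $W>0$, and hence

$$W-PW\le c.\tag{3}$$

Let $\pi'$ equal $\pi$ on $F$. Outside $F$, let it follow a policy that reaches a fixed state of $F$ in at most $D$ expected steps. Let $P'$ be its transition matrix. Take a recurrent class $\mathcal C$ of $\pi'$, with stationary law $\mu$, and write

$$\langle f\rangle=\sum_{s\in F}\mu(s)f(s),\qquad x=\sum_{s\in F}\mu(s)P'(F^c\mid s).$$

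By stationarity, the flow into $F$ also equals $x$, and for every $f$,

$$\langle f-Pf\rangle=\sum_{s\notin F,\ s'\in F}\mu(s)P'(s'\mid s)f(s')-\sum_{s\in F,\ s'\notin F}\mu(s)P'(s'\mid s)f(s').$$

Each sum on the right has total weight $x$. Therefore

$$|\langle f-Pf\rangle|\le x\,\mathrm{sp}(f),\qquad\langle W-PW\rangle\ge xJ.\tag{4}$$

Let $\tau\le D$ be the expected hitting time of $F$ under $\pi'$. Then $\tau-P'\tau=1$ outside $F$, and $\tau-P'\tau\ge-DP'(F^c\mid\cdot)$ on $F$. Since $\tau-P'\tau$ has $\mu$-mean zero,

$$\mu(F^c)\le xD.\tag{5}$$

**Its shortfall.** By (3), (4), and the hypothesis,

$$\langle\delta\rangle\ge2\langle\zeta\rangle+xJ,\qquad\langle\delta\rangle\le\theta+\langle\zeta\rangle+x\,\mathrm{sp}(u).\tag{6}$$

Subtracting the first inequality from twice the second gives $\langle\delta\rangle\le2\theta-2xD$. On $F$ we have $g-r=\delta-(h-Ph)$, and outside $F$ we have $g-r\le1$. By (4), (5), and $H\le D$, the shortfall of $\mathcal C$ is at most

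$$\langle\delta\rangle+xH+\mu(F^c)\le2\theta<\Delta.$$

By Definition 2.1 the shortfall is zero, so $\delta(s,\pi'(s))=0$ on $\mathcal C$.

In particular $\langle\delta\rangle=0$. Then (6) gives $x=0$, and (5) gives $\mathcal C\subseteq F$. Thus $\mathcal C$ is closed under $\pi$, and $c\le0$ on it. By induction, $W_i=0$ on $\mathcal C$ for every $i$. This contradicts $W>0$ on $F$. ∎

## Appendix B: Proofs regarding the Upper Bounds

### B.1 Proof of Lemma 3.3

We use Lemmas D.1 and D.2, together with the fact that $y\mapsto\sqrt{1+y^2}$ is 1-Lipschitz. Write $\hat\sigma(v)=\sqrt{1+\mathrm{Var}_{\hat P}(v)}$. By (2), $|\hat\delta-\delta|\le\beta_M$.

**(i)** Let $v$ be the certificate. Put $w=v-h+H\in[0,2M]$ and $V=\mathrm{Var}_P(w)$. The certificate inequality reads

$$\hat\delta+w-\hat Pw\le(g-\rho)+b(v).$$

Lemma D.1 and (2) give $\hat\sigma(v)\le\sigma+\sqrt V+M\sqrt{S\varepsilon}$. Hence $b(v)\le2\lambda^2\beta_M+\lambda\sqrt{\varepsilon V}$, and

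$$w-\hat Pw\le-\delta+(g-\rho)+3\lambda^2\beta_M+\lambda\sqrt{\varepsilon V}.$$

Apply Lemma D.2 with range $2M$, $p=\hat P$, and $q=P$. Since $\delta\ge0$ and $1\le\kappa\le3$, the resulting $\tilde w\in[0,4M]$ satisfies

$$\tilde w-P\tilde w\le-\delta+3(g-\rho)+9\lambda^2\beta_M+3\lambda\sqrt{\varepsilon V}-\frac{V}{4M}+42SM\varepsilon.$$

Finally, $3\lambda\sqrt{\varepsilon V}\le V/(4M)+9\lambda^2M\varepsilon$. The claim follows with $u=-\tilde w$.

**(ii)** Put $w=\max u-u\in[0,M]$ and $\hat V=\mathrm{Var}_{\hat P}(w)$. Then $w-Pw\le\lambda\beta_M-\delta$. Apply Lemma D.2 with range $M$, $p=P$, and $q=\hat P$, and set $v=h+\tilde w\in[0,3M]$. We obtain

$$\rho+v-\hat r-\hat Pv\le\hat\delta+\tilde w-\hat P\tilde w\le4\lambda\sigma\sqrt\varepsilon+25\lambda SM\varepsilon-\frac{\hat V}{2M}.$$

Since $\tilde w$ is a 3-Lipschitz function of $w$, Lemma D.1 gives $\sigma\le\hat\sigma(v)+3\sqrt{\hat V}+M\sqrt{S\varepsilon}$. Also $12\lambda\sqrt{\varepsilon\hat V}\le\hat V/(2M)+72\lambda^2M\varepsilon$. The right-hand side above is therefore at most

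$$4\lambda\hat\sigma(v)\sqrt\varepsilon+101\lambda^2SM\varepsilon\le\max\big\{9\lambda\hat\sigma(v)\sqrt\varepsilon,\ (9\lambda)^2S(3M)\varepsilon\big\}.$$

So $v$ is the required certificate. ∎

### B.2 Proof of Lemma 3.5

Lemma 3.3(i) gives $\delta\le3(g-\rho)+\Lambda\beta_M+u-Pu$ with $\mathrm{sp}(u)\le4M$. For any $z\in(0,1]$, the AM–GM inequality gives

$$\Lambda\beta_M\le\frac{z\sigma^2}{24H}+\left(\frac{6\Lambda^2H}{z}+\Lambda SM\right)\varepsilon.\tag{7}$$

Take $z=\Delta$. Considering open and other pairs separately, we get

$$\Lambda\beta_M\le\frac{\Delta\sigma^2}{24H}+\frac\Delta8+\zeta.$$

By Lemma D.3, $\sigma^2\le3H+u_0-Pu_0$ with $\mathrm{sp}(u_0)\le H^2$. Put $u'=u+\Delta u_0/(24H)$, which has span at most $5M$. Then

$$\delta\le3(g-\rho)+\Delta/4+\zeta+u'-Pu'.$$

By Assumption 2.1, $\theta=3(g-\rho)+\Delta/4<\Delta/2$. Lemma 3.4 now yields $W$ with $0\le W\le2S(D+5M)\le12SM$. ∎

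We also record a bound on the sample size of open pairs. Suppose $k\ge SAD$, $\lambda\le2\lambda_1$, and $M\le108SB_k$. Then $\gamma\le Ck^3\varepsilon/\Delta$ and $\varepsilon\le Ck/\sqrt n$. Hence

$$n\le Ck^8/\Delta^4\quad\text{at every open pair.}\tag{8}$$

### B.3 Proof of Lemma 3.6

Let $k_0=\max\{k^*,SA\lceil D\rceil\}$ and consider an episode $k\ge k_0$. Then $B_k\ge D\ge H$, and the estimates are $k$-accurate at all times.

Some policy has $\delta=0$ at every state. By Lemma 3.3(ii) with $u=0$, it has a $(k,9,3B_k)$-certificate. Thus line 1 succeeds, and the returned policy $\pi$ has a $(k,18,3B_k)$-certificate. Apply Lemma 3.5 at the start of the episode, with $\Lambda=60\cdot18^2\le2\cdot10^4$. This fixes the open pairs and gives

$$\delta\le2\zeta+W-PW,\qquad0\le W\le36SB_k.$$

Consider a later time in the episode at which none of these open pairs has been refreshed. The value of $\varepsilon$ is unchanged at open pairs, and $\zeta=0$ elsewhere. Therefore $2\zeta\le4\cdot10^4\,\beta_{36SB_k}$, where $\beta$ is computed from the current sample sizes. By Lemma 3.3(ii), $\pi$ has a $(k,\lambda_1,108SB_k)$-certificate for the current estimates. So line 3 succeeds.

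It follows that episode $k$ can end only if it contains a refresh of a pair satisfying (8). Each pair is refreshed at most once from each sample size. Thus, if episodes $k_0,\dots,k$ all end,

$$k-k_0+1\le CSA\log(2k/\Delta).$$

This forces $k\le C(k_0+SAL)\le Ck^*SA(D+L)$. ∎

### B.4 Proof of Theorem 3.1

Put $\bar K=\max\{K,k_0\}$, $\bar B=B_{\bar K}$, and $\ell=\log(2\bar K/\Delta)$. By Lemma 3.6,

$$\bar K\le Ck^*SA(D+L),\qquad\bar B\le Ck^*(D+L),\qquad\ell\le Ck^*L.\tag{9}$$

**Segments.** We divide time into segments. At the start of a segment, let $j$ be the least integer that is at least the current episode index, is at least $SA\lceil D\rceil$, and makes the current estimates $j$-accurate. Then $j$ is determined by the past, and $j\le\bar K$.

By Lemma 3.1, the current policy has a $(j,2\lambda_1,108SB_j)$-certificate. Lemma 3.5 supplies open pairs and functions $\zeta,W$, all determined by the past. The segment lasts until the episode ends or one of these open pairs is refreshed. Let $\zeta_t,W_t$ be the functions in force at step $t$. By (9) and Lemma 3.2, $W_t$ is bounded by an integrable random variable. Conditioning on the past at each step gives

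$$\mathbb E\sum_{t=1}^T\delta(s_t,a_t)\le2\,\mathbb E\sum_{t=1}^T\zeta_t(s_t)+\mathbb E\sum_{t=1}^T\big(W_t(s_t)-W_t(s_{t+1})\big).\tag{10}$$

**The second sum.** By (8), there are at most $\bar K+CSA\ell$ segments. Within each segment the sum telescopes to at most $CS^2\bar B$. By (9), the total is at most $C(k^*)^2S^3A(D+L)^2$.

**The first sum.** If $\zeta_t(s_t)>0$, then the played pair is open, and its sample size $n$ has not changed during the segment. By (8), $n\le C\bar K^8/\Delta^4$, and so

$$\zeta_t(s_t)\le C\left(\frac H\Delta+S^2\bar B\right)\frac{\ell}{n}.$$

A pair is played at most $2n$ times while its sample size is $n$, and at most $C\ell$ values of $n$ contribute. Hence

$$\sum_{t=1}^T\zeta_t(s_t)\le CSA\ell^2\left(\frac H\Delta+S^2\bar B\right)\le C(k^*)^3L^2\left(\frac{HSA}\Delta+S^3A(D+L)\right).$$

Lemma 3.2 gives $\mathbb E(k^*)^3\le C$. The regret bound follows from (1), (10), and $D+L\le2DL$. The bound on policy changes follows from Lemma 3.6. ∎

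### B.5 Proof of Theorem 3.2

For $k\ge k_0$, line 1 succeeds as in Appendix B.3, since that step uses only $\rho\le g$. Each such episode that ends contains a refresh. The episode index up to step $T$ is therefore at most $\bar K:=k_0+SA\log_2(2T)$, and $\bar B:=B_{\bar K}\le Ck^*(D+L_T)$.

Start a new segment at every refresh, and define $j$ as in Appendix B.4. There are at most $SA\log_2(2T)$ segments. For fixed $z\in(0,1]$, Lemma 3.3(i), (7), and Lemma D.3 give, on each segment,

$$\delta\le3(g-\rho)+z/8+C(H/z+S^2\bar B)\varepsilon+u'-Pu'.$$

Here $u'$ is determined by the past and has span at most $CS\bar B$. Moreover $\varepsilon\le Ck^*L_T/n$, so $\sum_{t\le T}\varepsilon(s_t,a_t)\le Ck^*SAL_T^2$. Summing as in (10) yields

$$R_T\le3(g-\rho)T+zT+CL_T^2HSA/z+CL_T^3D^2S^3A.$$

Take $z=L_T\sqrt{HSA/T}$ if this is at most one. Otherwise the claim follows from $R_T\le T$. ∎

### B.6 Proof of Theorem 3.3

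Start a segment at every refresh. If the current estimates are $T$-accurate, Lemma 3.3(ii) shows that the target $g$ can be certified. The chosen target is then at least $g$, so the chosen policy has a $(T,9,3B)$-certificate for the target $g$. Lemma 3.5 applies with $\rho=g$ and $M=3B$.

We have $\varepsilon\le40\iota/n$, so open pairs satisfy $n\le CSB\iota/\Delta^2$. As in Appendix B.4, the terms $\zeta$ sum to at most

$$CSA\,(H/\Delta+SB)\,\iota\log(2SB\iota/\Delta).$$

The functions $W$ contribute at most $36SB\cdot SA\log_2(2T)$. Since $\delta\le2H$, the steps with inaccurate estimates contribute at most $2HT\Pr(k^*>T)\le2H$ in expectation. Now apply (1). ∎

## Appendix C: Proofs regarding the Lower Bounds

### C.1 Proof of Theorem 4.1

Put $m=S/2$, $A'=A/2$, $p=4/D\le1/8$, and $\alpha=4p\Delta/(1-2\Delta)\le8p\Delta$. There are $m$ low states with reward $0$ and $m$ high states with reward $1$, both indexed by $i\in\{0,\dots,m-1\}$. The learner starts in a low state.

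- In low state $i$, there are $A'$ *moves*. Move $j\in\{0,\dots,A'-1\}$ leads to low state $(A'i+j)\bmod m$.
- In low state $i$, there are also $A'$ *attempts*. An attempt leads to high state $i$ with probability $p$, and otherwise leaves the state unchanged.
- In high state $i$, every action leads to low state $i$ with probability $p$, and otherwise leaves the state unchanged.

Call this MDP $\mathcal M_0$. For each of the $mA'\ge16$ attempts $e$, let $\mathcal M_e$ be the MDP in which $e$ succeeds with probability $p+\alpha\le3/8$.

Any low state can be reached from any other in $\lceil\log_2m\rceil\le D/2$ moves, so the diameter is at most $2/p+D/2=D$. The recurrent classes of $\mathcal M_e$ have gain $0$, $1/2$, or $(p+\alpha)/(2p+\alpha)=1/2+\Delta$. Thus every $\mathcal M_e$ has the stated optimal gain and gap.

Let $T_0=DSA/(2^{18}\Delta^2)$. If $T_0<1$, then $R_1\ge1/2\ge\Delta T_0/4$, and we are done. Otherwise put $T=\lfloor T_0\rfloor\ge T_0/2$.

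Run the algorithm, with the same side information, in $\mathcal M_0$. Some attempt $e$ has play count $N_e$ with $\mathbb E_0N_e\le T/(mA')\le T/16$. The Bernoulli divergence satisfies $\mathrm{kl}(p,p+\alpha)\le2\alpha^2/p\le128p\Delta^2$. By the chain rule, the divergence between the laws of the history in $\mathcal M_0$ and $\mathcal M_e$ is at most $128p\Delta^2T/(mA')\le1/128$. Pinsker's inequality gives $\mathbb E_eN_e\le T/8$.

Let $N$ be the number of steps spent in high states. Downward transitions never outnumber upward ones, so

$$p\,\mathbb E_eN\le p\,(T-\mathbb E_eN)+\alpha\,\mathbb E_eN_e.$$

Hence $\mathbb E_eN\le T/2+4\Delta\,\mathbb E_eN_e\le T/2+\Delta T/2$. In $\mathcal M_e$ we conclude that $R_T\ge\Delta T/2\ge\Delta T_0/4$. ∎

### C.2 Proof of Theorem 4.2

Let $\eta=1/(4\sqrt D)$. The learner starts in state 0.

- In state 0, the good action has Bernoulli reward with mean $1/2$ and stays in state 0. The bad action has Bernoulli reward with mean $1/2-\eta$ and, independently, moves to state 1 with probability $1/D$.
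- In state 1, one action has reward $1/2$ and stays. The other has reward $0$ and moves to state 0 with probability $1/D$.

The diameter is $D$, and $g=1/2$ with $h=0$ solves the optimality equation. The only suboptimal recurrent class has gain $(1/2-\eta)/2$, so $\Delta\ge1/4$.

Consider the two labelings of the actions in state 0, and let $T=\lfloor D/8\rfloor\ge D/16$. Generate the transitions with one independent Bernoulli$(1/D)$ variable per step. With probability at least $7/8$, the first $T$ of these are all zero. Given this event, the problem is a two-armed bandit.

The divergence between the two conditional laws of the history is at most $8\eta^2T\le1/16$, so their total variation distance is below $1/2$. Under one labeling, the bad action is therefore played at least $T/4$ times in conditional expectation. Since $g-r\ge0$ at every pair, $R_T\ge(7/8)\eta T/4\ge\sqrt D/300$. ∎

## Appendix D: Auxiliary Lemmas

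**Lemma D.1.** For distributions $p,q$ on $\mathcal S$ and any $f$,

$$\big|\sqrt{\mathrm{Var}_p(f)}-\sqrt{\mathrm{Var}_q(f)}\big|\le\mathrm{sp}(f)\,\mathrm{Hel}(p,q).$$

*Proof.* We have

$$\sqrt{\mathrm{Var}_q(f)}\le\|\sqrt q\,(f-pf)\|_2\le\|\sqrt p\,(f-pf)\|_2+\mathrm{sp}(f)\,\mathrm{Hel}(p,q).$$

Exchanging $p$ and $q$ gives the other direction. ∎

**Lemma D.2.** Let $w:\mathcal S\to[0,M]$ and $\tilde w=w+w^2/M\in[0,2M]$. Fix a state $s$ and put $\kappa=1+2w(s)/M\in[1,3]$. For all distributions $p,q$,

$$\tilde w(s)-q\tilde w\le\kappa\,(w(s)-pw)-\frac{\mathrm{Var}_q(w)}{2M}+21M\,\mathrm{Hel}^2(p,q).$$

*Proof.* Put $y=w(s)-w$ and $d=\mathrm{Hel}(p,q)$. Then $\tilde w(s)-\tilde w=\kappa y-y^2/M$. From the identity $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$ and the Cauchy–Schwarz inequality,

$$\kappa\,(q-p)y\le6d\sqrt{q(y^2)}+3Md^2\le\frac{q(y^2)}{2M}+21Md^2.$$

The claim follows because $q(y^2)\ge\mathrm{Var}_q(w)$. ∎

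**Lemma D.3.** With $u_0=-(H-h)^2$, every pair satisfies $\sigma^2\le3H+u_0-Pu_0$.

*Proof.* Put $f=H-h\in[0,H]$. Then $f-Pf=g-r-\delta\le1$, and so

$$\mathrm{Var}_P(h)=P(f^2)-f^2+(f-Pf)(f+Pf)\le u_0-Pu_0+2H.$$

Adding $1\le H$ gives the claim. ∎

*Proof of Lemma 3.1.* Each update lowers an entry by more than $1/t$, which bounds the number of updates.

Next, $Q_v$ is nondecreasing in $v$ on $[0,M]^{\mathcal S}$. This is clear where the second term of $b(v)$ attains the maximum. Where the first term attains it, the partial derivative of that branch in $v(s')$ is

$$\hat P(s')\left(1+\frac{\lambda^2\varepsilon\,(v(s')-\hat Pv)}{b(v)}\right)\ge0,$$

because $b(v)\ge\lambda^2M\varepsilon$. Consequently, if $v^\circ$ is a certificate for an allowed policy, every update preserves $v\ge v^\circ\ge0$, and the subroutine succeeds.

On success, the greedy policy satisfies $\rho+v\le Q_v+1/t$. Since $n\le t$, we have $1/t\le\varepsilon\le b(v)$. Doubling $\lambda$ at least doubles $b(v)$, so $v$ is a $(k,2\lambda,M)$-certificate. ∎

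*Proof of Lemma 3.2.* Attach to each pair an infinite i.i.d. sequence of outcomes, and let its $i$-th play use the $i$-th outcome. Let $k^*$ be the least $k$ for which (2) holds for every pair and every $n\in\{1,2,4,\dots\}$.

For $n=1$, (2) always holds, since $|\hat\delta-\delta|\le2H$, $\mathrm{Hel}^2\le2$, and $\varepsilon\ge2$. Fix a pair and $n\ge2$, and put $z=5\log(2SAkn)=n\varepsilon/4$.

The sum of the reward and $h$ at the next state lies in $[0,2H]$ and has variance at most $2\sigma^2$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,

$$|\hat\delta-\delta|\le2\sigma\sqrt{z/n}+2Hz/n\le\sigma\sqrt\varepsilon+H\varepsilon.$$

The method of types gives $\Pr(\mathrm{KL}(\hat P\,\|\,P)>y)\le(n+1)^Se^{-ny}$ (Cover and Thomas, 2006, Theorem 11.2.1). Since $\mathrm{Hel}^2\le\mathrm{KL}$, with probability at least $1-e^{-z}$,

$$\mathrm{Hel}^2(\hat P,P)\le\frac{S\log(n+1)+z}{n}\le S\varepsilon.$$

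A union bound gives

$$\Pr(k^*>k)\le3SA\sum_{n\in\{2,4,8,\dots\}}(2SAkn)^{-5}\le k^{-5}.\qquad∎$$
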